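# The Query Complexity of Learning Linear Markets from Aggregate Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller of $m$ divisible goods faces $n$ buyers with unknown budgets and unknown linear utilities, whose coefficients have $L$ bits. The seller posts prices and sees only the total demand. Bei, Chen, Garg, Hoefer, and Sun (2016) learn such a Fisher market with $O(n^2m+nmL)$ queries, and binary search on one coefficient at a time gives $O(nmL)$. We show that binary search is not optimal. For an absolute constant $C$, the query complexity is
$$\Theta\left(\frac{mL}{\log m}+\frac{nmL}{\log^2 m+\log n}\right)$$
whenever $n\le 2^{m/\log m}$ and $L\ge C\log^7(nm)$. The upper bound is attained by a deterministic polynomial-time algorithm, and the lower bound holds for randomized algorithms with unlimited computation. Linear Arrow-Debreu exchange markets have the same query complexity, where the previous bound was $O(n^2m^2+nm^2L)$.

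## 1 Introduction

How many price experiments does a seller need in order to learn its customers' preferences, if it can observe only total sales? Bei et al. (2016) posed this revealed preference problem for Fisher and exchange markets and gave the first polynomial-time algorithms. Their main theorem concerns linear utilities. Its bound contains the term $nmL$, which amounts to one query for each bit of the utility matrix.

It is not clear in advance whether this rate is right. A single answer reflects the decisions of all $n$ buyers, so one might hope to learn about all of them at once. On the other hand, the buyers face the same prices, and their purchases are anonymous.

We determine the best possible rate. When $n$ and $m$ are polynomially related and $L$ is not too small, it is $\Theta(\log^2 m)$ bits per query. About $\log m$ buyers can be examined together, and each can be made to reveal about $\log m$ bits. There are markets in which no price vector reveals more.

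### 1.1 Preliminaries

A *linear Fisher market* has $n$ buyers and $m\ge2$ goods. Buyer $i$ has a positive $L$-bit budget $b_i$ and obtains utility $a_{ij}\in\{0,\dots,2^L-1\}$ per unit of good $j$. It *values* $j$ if $a_{ij}>0$, and every buyer values some good. At positive prices $\mathbf p$, it spends its budget on goods that maximize $a_{ij}/p_j$. A *query* $\mathbf p$ returns, for each good $j$, the exact amount $Q_j(\mathbf p)$ spent on $j$. An algorithm must be correct however the oracle breaks ties.

In a *linear exchange market*, agent $i$ owns a nonzero endowment $\mathbf e_i\ge\mathbf 0$, and its budget is $\mathbf e_i\cdot\mathbf p$. Each $e_{ij}$ is a ratio of $L$-bit integers, and $\sum_i e_{ij}=1$.

The learner knows $n$, $m$ and $L$. Agents with proportional utility vectors cannot be told apart. To *learn* the market is therefore to output its utility vectors up to scaling, each with the total budget or endowment of the agents who have it. This is the model of Bei et al. (2016).

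Logarithms are binary. We write
$$\lambda=\lceil\log(nm)\rceil,\qquad \Phi=\frac{m}{\log m}+\frac{nm}{\log^2m+\log n}+n\log m .$$
We use *rational reconstruction*: a fraction with denominator at most $d$ can be computed in polynomial time from an approximation with error less than $1/(2d^2)$ (Schrijver 1986).

### 1.2 Our Contribution

We learn linear Fisher and exchange markets deterministically, in polynomial time, with
$$O\big(\min\{nmL,\ \Phi L+nmL^{2/3}\lambda^{1/3}\}\big)$$
queries (Theorems 1 and 2). No genericity is assumed: utilities may vanish, budgets may coincide, and buyers may be almost identical. The bound is $o(nmL)$ as soon as $m\to\infty$ and $L/\log(nm)\to\infty$.

Theorem 3 gives the lower bounds. They match the upper bound in the range stated in the abstract (Corollary 4). For polynomially related $n$ and $m$, and $L\ge C\log^7(nm)$, the comparison is as follows.

| Market | Bei et al. (2016) | Coordinatewise binary search | This paper |
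|---|---|---|---|
| Fisher | $O(n^2m+nmL)$ | $O(nmL)$ | $\Theta(nmL/\log^2m)$ |
| Exchange | $O(n^2m^2+nm^2L)$ | | $\Theta(nmL/\log^2m)$ |

Outside the range of Corollary 4 our bounds do not match. If $n>2^{m/\log m}$ and $L\ge C\log^7(nm)$, they differ by a factor $O(\log m)$. For Fisher markets with small $L$, they differ by a factor $O(\log^2(nm))$, provided $L\ge2$ and $mL\ge16\log n$.

### 1.3 Related Work

Balcan et al. (2014) learn a single linear buyer with $O(mL)$ revealed preference queries. Bei et al. (2016) introduced the problem with many buyers and also treated CES and Leontief utilities, which we do not consider. We reuse three of their ideas: normalizing at the first valued good, refining buyers good by good while subtracting budgets in lexicographic order, and perturbing prices to expose endowments.

The closest later work is by Goldberg, Lock, and Marmolejo-Cossío (2022). They learn positive product-mix bids, equivalently quasi-linear unit-demand buyers, from aggregate demand. In our notation they prove an upper bound of $O(nmL)$ by coordinatewise binary search, and a lower bound of $\Omega(nL)$. A linear buyer chooses like a unit-demand buyer once prices are written logarithmically. We therefore regard $O(nmL)$ as known for Fisher markets and take it as the benchmark. Like them, we cancel unwanted buyers by subtracting two queries.

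Zhang and Conitzer (2020) settle the query complexity of a single $k$-demand agent by a biased binary search. Our search within one set of goods follows their idea, which accounts for one factor of $\log m$. The work here lies in running many such searches at once among anonymous buyers, and in proving that the resulting rate is optimal.

Our schedules use standard tools. These are assignment duality (Shapley and Shubik 1971), multiplicative weights for covering (Plotkin, Shmoys, and Tardos 1995), and the extraction of complete bipartite subgraphs (Chung, Erdős, and Spencer 1983). The appendix uses an argument in the style of the isolation lemma (Mulmuley, Vazirani, and Vazirani 1987).

## 2 Linear Utilities

We first put prices on a logarithmic scale. Let $N=2^{3L+4}$, and let $M$ be the least power of two with $M\ge4NL$. Thus $\log M=O(L)$.

To offer good $j$ at the integer *level* $q$ is to give it a fixed price $\pi_j(q)$ with $|N\log\pi_j(q)-q|\le1/4$. We choose $\pi_j(q)$ to be an odd multiple of $2^{-E-jL}$. All levels below have absolute value at most $(nm)^{O(1)}M$. Hence one polynomially bounded integer $E$ suffices, and the prices can be computed in polynomial time.

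The ratio of the prices of two different goods has 2-adic valuation at least $L$ in absolute value. It is therefore not a ratio of positive $L$-bit integers, and no buyer is ever indifferent between two goods that it values.

The *anchor* $k_i$ of buyer $i$ is the first good it values. For valued goods put
$$v_{ij}=M/2+N\log(a_{ij}/a_{ik_i})\in(M/4,3M/4).$$
The buyer chooses the valued good with the highest *score* $v_{ij}-N\log\pi_j(q_j)$. To *withdraw* a good is to put it $M$ levels above all goods that remain on offer. A buyer who values a good on offer never buys a withdrawn good.

Let $V_j$ be the set of buyers who value $j$ and have $k_i<j$. For $i\in V_j$, let $x_{ij}$ be the least level of $j$ at which $i$ prefers its anchor, offered at level $M/2$. Put $x_{ik_i}=M/2$, and put $x_{ij}=-\infty$ if $a_{ij}=0$. For valued goods we have $|x_{ij}-v_{ij}|<3/2$, which has two consequences.

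- The integer $x_{ij}$ gives $a_{ij}/a_{ik_i}$ with error less than $2^{-2L-2}$. By rational reconstruction, it suffices to learn the vectors $\mathbf x_i$ and their total budgets.
- The score of good $j$ at level $q$ differs from $x_{ij}-q$ by less than 2.

A *precision* is a power of two $\varepsilon\in[1,M]$. The *$\varepsilon$-type* of buyer $i$ is $\mathbf x_i$ with each finite entry rounded up to a multiple of $\varepsilon$. The budget of a type is the total budget of its buyers. For a buyer of $\varepsilon$-type $y$ who values $j$,
$$y_j-q_j\ge y_k-q_k+6\varepsilon\quad\Longrightarrow\quad\text{the buyer prefers $j$ to $k$.}\tag{1}$$

### 2.1 Fisher Markets

The algorithm runs in phases. A phase starts from the $\varepsilon$-types and computes the $\delta$-types for some $\delta<\varepsilon$. It first runs fast parallel searches that produce numbers, called *hints*, without revealing which buyers they describe. It then combines hints and values found earlier into a polynomially long list of candidates. A value on this list can be attached to the right type with $O(\lambda)$ queries, and we will show that few values are missing from the list.

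**Learning types with candidate lists.** The following lemma adapts the budget-learning procedure of Bei et al. (2016).

**Lemma 1.** *The $M$-types and their budgets can be learned with $O(nm)$ queries. Given the $\varepsilon$-types and their budgets, a procedure* REFINE *learns the $\delta$-types and their budgets, with the following properties.*

*It treats the goods in increasing order and makes at most $n$ steps for each good $j$. A step finds the common $\delta$-rounded value of $x_{ij}$ for a nonempty set of buyers, and these sets partition $V_j$. Before each step we may supply a list of $c$ candidates. If the value is on the list, the step takes $O(\log(c+2))$ queries. Otherwise the step is a* miss *and takes $O(\log(\varepsilon/\delta))$ further queries.*

*Proof.* Offer the goods before $k$ at level $-M$, good $k$ at level $M/2$, and each good $l>k$ at a level $z_l\in[0,M]$. Then $Q_k$ is the total budget of the buyers with anchor $k$ and $x_{il}\le z_l$ for all $l>k$. Call this a *box query*. Finite entries of $\mathbf x_i$ are positive, so level 0 implements the bound $z_l=-\infty$.

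When REFINE reaches good $j$, it knows the *current types*, which are rounded to $\delta$ before coordinate $j$ and to $\varepsilon$ from $j$ on. It splits them in lexicographic order. A type $y$ needs no query if $j$ is its anchor or $y_j=-\infty$.

Otherwise, for a multiple $z$ of $\delta$ in $[y_j-\varepsilon,y_j]$, let $f(z)$ be the budget of the buyers of current type $y$ with $x_{ij}\le z$. Make the box query given by $y$, with $y_j$ replaced by $z$. Every buyer counted has a current type that is coordinatewise at most $y$. Such types other than $y$ have already been split, so we can subtract their contribution. Hence one query evaluates $f(z)$.

Start from $z_0=y_j-\varepsilon$, where $f(z_0)=0$. A step finds the least $z$ with $f(z)>f(z_0)$, records a part with budget $f(z)-f(z_0)$, and sets $z_0=z$. Steps continue until the budget of $y$ is exhausted. To find $z$, use binary search among the candidates in $(z_0,y_j]$ and check that $f(z-\delta)=f(z_0)$. If this fails, use binary search among all $\varepsilon/\delta$ values.

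For the $M$-types, first obtain the total budget for each anchor with $m$ box queries. Then make the same scan, using $M$ as the bound in untreated coordinates. For each type and good, the single value $f(0)$ separates the entries $-\infty$ from the finite ones. □

Taking $\varepsilon=M$, $\delta=1$ and empty lists gives the benchmark $O(nmL)$.

**Learning hints from a batch.** Fix a phase. From here to Lemma 5, "type" means an $\varepsilon$-type that occurs in the market. Let
$$\Lambda=100n^2m^2,\qquad\Gamma=4m\Lambda .$$

A *batch* consists of a set $T$ of types, disjoint sets $S_y$ of at least two goods for $y\in T$, and levels $q_j\in\varepsilon\mathbb Z$ on $S=\bigcup_y S_y$. For each $y\in T$ we require a finite number $u_y$ with
$$y_j-q_j=u_y\quad(j\in S_y),\qquad y_j-q_j<u_y-\Lambda\varepsilon\quad(j\in S\setminus S_y).$$
The first good $r_y$ of $S_y$ is its *reference*, and the other goods are its *targets*. The batch *covers* $(y,j)$ if $j$ is a target in $S_y$. Its *width* is the largest number of targets in one set.

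**Lemma 2.** *Let $K\ge2$ be an integer. Given a batch of width at most $K$, we can use $O(K+K\log(\varepsilon/\delta)/\log K)$ queries to compute an integer hint $z$ for every covered pair $(y,j)$, with the following property. For $r=r_y$, some buyer $i'$ who values $j$ and $r$ satisfies*
$$|x_{i'j}-x_{i'r}-z|\le6\delta,\qquad |(x_{i'j}-x_{i'r})-(y_j-y_r)|\le35n\varepsilon .$$

We say that $i'$ is *hinted at* $j$. It need not have type $y$.

*Proof.* We adjust the levels twice, without making queries, and then search. All goods outside $S$ are withdrawn.

*Separating the sets.* Take the sets $S_y$ in turn, and add one amount from $\{0,\varepsilon,\dots,\Lambda\varepsilon\}$ to all levels in the set. Choose the amounts so that
$$|(h_j-q_j)-(h_k-q_k)|>36n\varepsilon\tag{2}$$
for every type $h$ and all goods $j,k$ that $h$ values and that lie in different sets. Each of at most $nm^2$ triples $(h,j,k)$ excludes at most $72n+1$ amounts, so a choice exists. Each $y\in T$ still maximizes $y_j-q_j$ over $S$ exactly on $S_y$.

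*Opening a gap.* For a type $h$, let $o_h$ be the maximum of $h_r-q_r$ over the references. Its *surplus* is the maximum of $h_j-q_j-o_h$ over the targets. The surplus is $-\infty$ if $h$ values no target, and it is $+\infty$ if $h$ values a target but no reference.

While some type $h$ has surplus in $(0,24\varepsilon)$, replace $q_j$ by $\max\{q_j,h_j-o_h\}$ for every target $j$. This makes the surplus of $h$ zero and increases no surplus. So it happens at most $n$ times, and no level rises by more than $24n\varepsilon$ in total. From now on $q$ denotes the final levels.

Call a type and its buyers *quiet* if its surplus is at most 0. All other types have surplus at least $24\varepsilon$. For each target $j\in S_y$, some quiet type $h$ has $h_j-q_j=o_h$: take the last type that raised $q_j$, or $y$ if there is none.

Let $\theta_j$ be the least level of $j$ at which every quiet buyer who values $j$ prefers some reference. By (1),
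$$q_j-6\varepsilon<\theta_j\le q_j+6\varepsilon .$$

*Probes.* A probe chooses target levels $q'_j\in[q_j-6\varepsilon,q_j+6\varepsilon]$ and makes two queries. The references have levels $q_r$ in the first and $q_r-12\varepsilon$ in the second. By (1), no quiet buyer buys a target in the second query, and every other buyer buys its favorite target in both. The difference of the answers therefore gives the quiet buyers' spending on each target in the first query.

Suppose a quiet buyer of type $h$ prefers target $j$ to all references in the first query. Let $r$ be its favorite reference. By (1), both $h_j-q_j$ and $h_r-q_r$ lie in $(o_h-12\varepsilon,o_h]$. Before the gap was opened, these two numbers differed by at most $12\varepsilon+24n\varepsilon\le36n\varepsilon$. By (2), $j$ and $r$ belong to the same set. Thus all targets that this buyer prefers to the references lie in the set of its favorite reference. It follows that:

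- (a) a target $j$ with quiet spending has $q'_j<\theta_j$;
- (b) if some target $j\in S_y$ has $q'_j<\theta_j$, then some target in $S_y$ has quiet spending.

*The search.* We maintain intervals $(l_j,l_j+d]$ containing $\theta_j$, starting with $d=12\varepsilon$. A pass divides $d$ by $K$.

At the start of a pass, all targets are *open*, and each set has its own counter $c=K-1$. In each probe, an open target has level $\lfloor l_j+cd/K\rfloor$ and a closed target has level $q_j+6\varepsilon$. The invariant is that $\theta_j\le l_j+(c+1)d/K$ for open targets.

If a set has targets with quiet spending, close them. By (a), each has $\theta_j\in(l_j+cd/K,\ l_j+(c+1)d/K]$. If the set has none, decrease its counter, which preserves the invariant by (b). When the counter reaches 0, close the remaining targets of the set with the intervals $(l_j,l_j+d/K]$.

All sets advance simultaneously, so a pass takes at most $2K$ probes. After $\lceil\log_K(12\varepsilon/\delta)\rceil$ passes, we know integers $\hat\theta_j$ with $|\hat\theta_j-\theta_j|\le\delta$. The hint for $(y,j)$ is $z=\hat\theta_j-q_r$, where $r=r_y$.

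Some quiet buyer $i'$ prefers $j$ at level $\theta_j-1$ to every reference. As shown above, its favorite reference is $r$, so it prefers $r$ to $j$ at level $\theta_j$. Comparing scores gives
$$|x_{i'j}-x_{i'r}-(\theta_j-q_r)|<5.$$
This proves the first inequality. The second follows because $\theta_j-q_r$ is within $6\varepsilon+24n\varepsilon$ of $y_j-y_r$. □

**Covering pairs by batches.** Types that nearly agree on the relative value of two goods may be hard to place in one batch. We therefore cover only a set of representatives.

Two types of buyers in $V_j$ *conflict at* $j$ if both value some good $k<j$ and
$$|(y_j-y_k)-(y'_j-y'_k)|\le\Gamma\varepsilon.$$
Choose greedily a maximal set $I_j$ of types of buyers in $V_j$, no two of which conflict at $j$. Call $(y,j)$ *selected* if $y\in I_j$. For $j\ne k$ and distinct $y,y'\in I_j\cap I_k$, we have
$$|(y_j-y_k)-(y'_j-y'_k)|>\Gamma\varepsilon .\tag{3}$$

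The levels of our batches come from assignment duality. Suppose that every type in $T$ values every good in $S$, and that $S$ is partitioned into nonempty sets $S_y$, $y\in T$. The *value* of the partition is $\sum_y\sum_{j\in S_y}y_j$. In a *rotation* of length $\ell\ge2$, each of $\ell$ distinct types passes one of its goods to the next, cyclically.

**Lemma 3.** *Let $\mu\ge0$ be a multiple of $\varepsilon$, and suppose every rotation of length $\ell$ lowers the value by at least $\ell\mu$. Then we can compute numbers $u_y\in\varepsilon\mathbb Z$ such that the levels $q_j=y_j-u_y$, $j\in S_y$, satisfy $y'_j-q_j\le u_{y'}-\mu$ for all $y'\in T$ and $j\in S\setminus S_{y'}$.*

*Proof.* Give the arc from $y'$ to $y$ the length $\min_{j\in S_y}(y_j-y'_j)-\mu$. By assumption, no cycle has negative length. Let $u_y$ be the distance to $y$ from a fixed type. Then $u_y\le u_{y'}+y_j-y'_j-\mu$ for all $j\in S_y$, which is the claim. □

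Let $m_0$ be a sufficiently large absolute constant. The next two constructions take polynomial time and make no queries.

**Lemma 4.** *Let $m\ge m_0$ and $K=\lfloor m^{1/8}\rfloor$. All but $O(n\sqrt m\log m)$ selected pairs can be covered by $O((1+n/\log m)\,m/K)$ batches of width at most $K$.*

*Proof.* Let $t=\lfloor(\log m)/20\rfloor$, and divide the types into at most $\lceil n/t\rceil$ groups of size at most $t$. Fix a group $Y$. We first cover almost all its selected pairs $t$ times by batches of width $tK$, and then thin out the batches.

For $y\in Y$, give $(y,j)$ weight $w_{yj}=1$ if it is selected and weight 0 otherwise. Halve the weight whenever the pair is covered. The weight of good $j$ is $\sum_{y\in Y}w_{yj}$.

There are $2t$ stages, with thresholds $\tau=t/2,t/4,\dots,t/2^{2t}$. At the start of a stage, every remaining good has weight at most $2\tau$. A remaining good is *heavy* if its weight exceeds $\tau$. We build batches as long as at least $\sqrt m$ goods are heavy. We then abandon the heavy goods for this group and start the next stage.

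The *profile* of a heavy good $j$ is the vector $(\lfloor2tw_{yj}/\tau\rfloor)_{y\in Y}$. Its sum lies between $t$ and $4t$, so there are at most $\binom{5t}{t}\le m^{1/4}$ profiles. Hence at least $m^{1/4}\ge t(tK+t)$ heavy goods share a profile. Let $T$ be the support of this profile, and take $|T|(tK+t)$ of these goods. Each of them satisfies $T\subseteq I_j$.

Compute a partition of maximum value that gives $tK+t$ goods to each type in $T$, and apply Lemma 3 with $\mu=0$. For distinct $y,y'\in T$, inequality (3) shows that at most one good $j\in S_y$ has
$$y'_j-q_j\in[u_{y'}-\Lambda\varepsilon,\ u_{y'}].$$
Remove $t-1$ goods from each set, including all goods of this kind. What is left is a batch with exactly $tK$ targets in each set.

The profile has sum at least $t$, so this batch lowers the total weight by at least $tK\tau/4$. The total weight of the remaining goods was at most $2\tau m$ at the start of the stage. So a stage builds at most $8m/(tK)$ batches, and all stages together build at most $16m/K$.

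At most $2t\sqrt m$ goods are abandoned. Every other good ends with weight at most $t/2^{2t}\le2^{-t}$, so each of its selected pairs has been covered at least $t$ times.

Spread each such pair equally over $t$ of the sets that cover it. Each set receives load at most $tK/t=K$. By integrality of network flows, we can assign each such pair to one covering set so that no set receives more than $K$ pairs. Keep only the references and the assigned targets, and delete sets without targets. The results are batches of width at most $K$. Summing over the groups proves the lemma. □

With very many buyers, it is better to use more types per batch, with one target each. The proof of the next lemma is in Appendix A.

**Lemma 5.** *Let $m\ge m_0$ and $\log n>\log^2m$. All but $O(n)$ selected pairs can be covered by $O(nm/\log n+n\log m)$ batches of width 1.*

**Learning the market.** Put
$$\Delta=\lceil(L/\lambda)^{1/3}\rceil,\qquad W=\Delta\lambda .$$
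Every phase except possibly the last gains $W$ bits of precision. We use Lemma 5 if $\log n>\log^2m$, running Lemma 2 with $K=2$, and we use Lemma 4 otherwise. Since $W\ge\log m$, in both cases the hints of a phase cost $O(\Phi W)$ queries, and $O(\Phi)$ selected pairs remain uncovered.

Before each step of REFINE, let $A$ consist of $0$, $M/2$, the hints of this phase, and the values found in earlier steps of this phase. The *candidates* are the multiples of $\delta$ within $10\Gamma\delta$ of a signed sum of nine elements of $A$, with repetitions allowed. Since $|A|\le2nm+2$, there are $(nm)^{O(1)}$ candidates.

> **Algorithm 1:** LEARN-LINEAR$(n,m,L)$
>
> **Output:** the normalized utility vectors and their total budgets.
>
> 1. Learn the $M$-types and set $\varepsilon\leftarrow M$.
> 2. If $m<m_0$ or $L<\lambda$, run REFINE with $\delta=1$ and empty lists, and go to line 4.
> 3. While $\varepsilon>1$:
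>    - set $\delta\leftarrow\max\{1,\varepsilon/2^W\}$ and choose the sets $I_j$;
>    - build the batches and compute their hints;
>    - run REFINE with the candidates above, and set $\varepsilon\leftarrow\delta$.
> 4. Recover the utility vectors from the 1-types by rational reconstruction.

Lemma 1 makes the output correct whatever the hints are. It remains to count the misses.

**Lemma 6.** *If line 3 has $P$ phases, it incurs $O(P\Phi+Pnm/\Delta+nm\Delta)$ misses in total.*

*Proof.* For a precision $\varepsilon$, define a graph $H_j(\varepsilon)$ on $V_j$. Distinct buyers $i,i'$ are adjacent if both value some good $k<j$ and
$$|(x_{ij}-x_{ik})-(x_{i'j}-x_{i'k})|\le2\Gamma\varepsilon .$$
These graphs are used only in the analysis. Edges can disappear as $\varepsilon$ decreases, but they never appear.

Fix a phase and a good $j$. Choose one buyer from each missed step for $j$, and call the resulting set $F$. Distances refer to $H_j(\delta)$. We claim that:

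- (i) distinct members of $F$ have distance at least 5;
- (ii) members of $F$ have distance at least 3 from every buyer hinted at $j$.

Suppose a path of length at most 4 joins $i$ and $i'$. Then $x_{ij}$ is within $8\Gamma\delta$ of $x_{i'j}$ plus a signed sum of at most eight entries for goods before $j$. The $\delta$-roundings of those entries belong to $A$. If the step for $i'$ precedes the step for $i$, so does the rounding of $x_{i'j}$. Rounding adds an error of at most $10\delta$, so the rounding of $x_{ij}$ is a candidate. This proves (i).

For (ii), use a path of length at most 2 to a hinted buyer $i'$, and replace $x_{i'j}$ by $x_{i'r}+z$ as in Lemma 2. The sum has at most six terms, and the total error is at most $4\Gamma\delta+12\delta$. Again the rounding of $x_{ij}$ is a candidate.

For each $y\in I_j$, fix a buyer $i_y$ of $\varepsilon$-type $y$. Call a buyer *marked* if it loses an edge between $H_j(\varepsilon)$ and $H_j(\delta)$, or if it is $i_y$ for an uncovered pair $(y,j)$. We show that every $i\in F$ has a marked buyer $\varphi(i)$ within distance 1.

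By maximality of $I_j$, the $\varepsilon$-type of $i$ equals or conflicts with some $y\in I_j$. So $i$ equals $i_y$ or is adjacent to it in $H_j(\varepsilon)$; when the types are equal, take $k$ to be their anchor. If that edge is lost, let $\varphi(i)=i$. Otherwise let $\varphi(i)=i_y$, which is marked if $(y,j)$ is uncovered. If $(y,j)$ is covered, Lemma 2 gives a hinted buyer $i'$ that equals $i_y$ or is adjacent to it in $H_j(\varepsilon)$. By (ii), $i'\ne i_y$ and their edge is lost. So $i_y$ is marked in this case too.

By (i), the buyers $\varphi(i)$ have pairwise disjoint closed neighborhoods in $H_j(\delta)$. In particular they are distinct. We count them over all goods and phases, in three classes.

- Those that represent an uncovered pair number $O(\Phi)$ per phase.
- Those of degree at least $\Delta$ in $H_j(\delta)$ number at most $n/\Delta$ per good and phase, by disjointness.
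- Each remaining one loses an edge and ends the phase with degree less than $\Delta$. For a fixed buyer and good, this happens in at most $\Delta$ phases.

Adding the three counts proves the lemma. □

**Theorem 1.** *There is a deterministic polynomial-time algorithm that learns every linear Fisher market with*
$$O\left(\frac{mL}{\log m}+\frac{nmL}{\log^2m+\log n}+nL\log m+nmL^{2/3}\log^{1/3}(nm)\right)$$
*queries. It never uses more than $O(nmL)$ queries.*

*Proof.* If $m<m_0$ or $L<\lambda$, Algorithm 1 makes $O(nmL)$ queries, which is within the stated bound.

Otherwise $W\le2L$, so $P=\lceil(\log M)/W\rceil$ satisfies $PW=O(L)$. A phase spends $O(\Phi W)$ queries on hints and $O(nm\lambda)$ on candidate lists. A miss costs $O(W)$ more. By Lemma 6, the total is
$$O\big(P\Phi W+Pnm\lambda+PnmW/\Delta+nm\Delta W\big)=O\big(\Phi L+nmL/\Delta+nm\Delta^2\lambda\big).$$
The last two terms are $O(nmL^{2/3}\lambda^{1/3})$. The total is also $O(nmL)$, since $\Phi=O(nm)$ and $L\ge\lambda$.

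The computation consists of assignment, shortest-path and flow problems, and of enumerating polynomially long lists. All numbers have polynomial length. □

### 2.2 Exchange Markets

Bei et al. (2016) perturb one price at a time and run their Fisher algorithm $m$ times. We perturb all prices at once, on different scales, so that one run suffices.

**Theorem 2.** *Linear exchange markets can be learned deterministically in polynomial time, within the query bounds of Theorem 1.*

*Proof.* Let $\mathbf p$ be a query of Algorithm 1, and let $\mathbf d_j$ be the total endowment of the agents who buy $j$ at $\mathbf p$. We compute all the vectors $\mathbf d_j$ with two queries.

Put $\eta=2^{-E-(m+1)L}$ and $\omega=2^{-2nL-3}$, and define $p'_k=p_k+\eta\omega^k$. Every nonzero number $a_{ij}p_k-a_{ik}p_j$ has absolute value at least $2^{-E-mL}$, and the perturbation changes it by less than that. So every agent buys the same good at $\mathbf p'$ as at $\mathbf p$, and
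$$\frac{Q_j(\mathbf p')-Q_j(\mathbf p)}{\eta}=\sum_{k=1}^m d_{jk}\,\omega^k .$$
Each $d_{jk}$ lies in $[0,1]$ and has denominator at most $2^{nL}$. Once $d_{j1},\dots,d_{j,k-1}$ are known, the sum gives $d_{jk}$ with error at most $2\omega$. Rational reconstruction then gives it exactly.

Algorithm 1 only adds and subtracts budgets, and tests whether a set of buyers has total budget zero. It therefore runs unchanged with the nonzero, nonnegative vectors $\mathbf e_i$ in place of budgets. It returns the total endowment for each utility vector. □

## 3 Lower Bounds

The hard markets have a fixed, random-like pattern of maximal utilities, and the unknown coefficients are all smaller. At any prices, almost every buyer finds a good of maximal utility among the few cheapest goods. Its other coefficients then have little opportunity to affect the answer.

**Theorem 3.** *There is a constant $C$ such that every randomized algorithm that learns each linear Fisher market with probability at least $2/3$ needs, in the worst case,*

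*(a) $\Omega\left(\dfrac{mL}{\log m}+\dfrac{nmL}{\log^2(nm)}\right)$ queries, if $L\ge2$ and $mL\ge16\log n$;*

*(b) $\Omega\left(\dfrac{mL}{\log m}+\dfrac{nmL}{\log^2m+\log n}+nL\right)$ queries, if $L\ge C\log^2(nm)$.*

*The same bounds hold for exchange markets when $n<2^L$.*

*Proof.* All budgets are 1, and ties go to the good of smallest index. For exchange markets, give every agent $1/n$ of every good. The budgets are then equal and known at every price vector, so the same proof applies.

**The pattern.** Let $t=\lceil4\log m\rceil$ and $s_0=\lceil4\log(2n)\rceil$. Put each pair $(i,j)$ with $j\ge2$ into a set $G$ independently with probability $1/2$. The probability that $G$ contains a complete block of $t$ buyers and $s_0$ goods is at most
$$n^tm^{s_0}2^{-ts_0}\le2^{-ts_0/2}<1/2 .$$
With probability at least $1/2$, we have $|G|\ge n(m-1)/2\ge nm/4$. Fix a set $G$ that is this large and contains no such block. Call its entries *hidden*, and set $a_{ij}=2^L-1$ for all other entries.

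Fix a query $\mathbf p$. Order the goods by increasing price and then by index, and let $S$ consist of the first $s=\min\{s_0,m\}$ goods. Call a buyer *exceptional* if all its entries on $S$ are hidden, and *ordinary* otherwise. There are fewer than $t$ exceptional buyers. This follows from the choice of $G$ if $s=s_0$, and from the fact that good 1 is never hidden if $s=m$. An ordinary buyer has maximal utility for some good in $S$, so it buys in $S$ whatever the hidden entries are.

**Counting.** In both parts, we draw the utility matrix uniformly from a family $\mathcal F$ with this pattern. The first column is constant, so proportional rows are equal. Hence one output is correct for at most $n!$ matrices.

Suppose each query has at most $R$ possible answers on $\mathcal F$. After fixing its random choices, an algorithm with $T$ queries succeeds with probability at most $R^Tn!/|\mathcal F|$. Both families below satisfy $|\mathcal F|/n!=2^{\Omega(nmL)}$, so $T=\Omega(nmL/\log R)$. We always have $R\le m^n$, which gives the term $mL/\log m$.

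**Part (a).** Let each hidden entry range over $\{0,\dots,2^L-2\}$. Then $|\mathcal F|\ge2^{nmL/8}$ and $n!\le2^{nmL/16}$. An answer is determined by the number of ordinary buyers at each good of $S$ and by the choices of the exceptional buyers. Thus $R\le(n+1)^sm^t$, and $\log R=O(\log^2(nm))$.

**Part (b).** We first fix a base matrix $g$. Its non-hidden entries are $2^L-1$, and its hidden entries are independent uniform integers in $[2^{L-2},2^{L-1})$. Let $\eta=4\cdot2^{-L/2}$.

A *cycle* consists of distinct buyers $i_1,\dots,i_\ell$ and distinct goods $j_1,\dots,j_\ell$, where $2\le\ell\le s$ and $j_{\ell+1}=j_1$. It is *balanced* if
$$(1+\eta)^{-s}\le\prod_{c=1}^{\ell}\frac{g_{i_cj_c}}{g_{i_cj_{c+1}}}\le(1+\eta)^s .$$
Suppose this product contains a hidden entry, and condition on all other entries. At most $2^Ls\eta+1$ of its $2^{L-2}$ values make the cycle balanced, so the probability of balance is at most $5s\eta$. There are at most $s(nm)^s=2^{O(\log^2(nm))}$ cycles. For sufficiently large $C$, we can therefore fix $g$ so that no cycle with a hidden entry is balanced.

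Let $\mathcal F$ consist of the matrices obtained by adding an integer from $[0,2^{\lfloor L/2\rfloor})$ to each hidden entry of $g$. Then $|\mathcal F|/n!=2^{\Omega(nmL)}$, and $g_{ij}\le a_{ij}\le(1+\eta)g_{ij}$ throughout the family.

For an ordinary buyer $i$, let $C_i\subseteq S$ be the set of goods that it buys at $\mathbf p$ in some market of $\mathcal F$. At most one good in $C_i$ has a non-hidden entry, since comparisons between non-hidden entries do not vary over $\mathcal F$. For $j,k\in C_i$, the numbers $g_{ij}/p_j$ and $g_{ik}/p_k$ agree within a factor $1+\eta$.

Join each ordinary buyer $i$ to the goods in $C_i$. A cycle in this bipartite graph would contain a hidden entry. It would also be balanced, since the prices cancel in the product. Hence the graph is a forest, and $\sum_i(|C_i|-1)\le s$.

The ordinary buyers therefore have at most $\prod_i|C_i|\le2^s$ joint choices, and $R\le2^sm^t$. Since $\log^2m=O(m)$, we obtain
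$$\log R=O(\min\{\log^2m+\log n,\ m\}),$$
which gives the other two terms. □

**Corollary 4.** *There is a constant $C$ such that, for $n\le2^{m/\log m}$ and $L\ge C\log^7(nm)$, the deterministic and randomized query complexities of learning linear Fisher markets and linear exchange markets are all*
$$\Theta\left(\frac{mL}{\log m}+\frac{nmL}{\log^2m+\log n}\right).$$

*Proof.* The condition on $n$ gives $\log^2m+\log n=O(m/\log m)$, so the second term in Theorem 1 absorbs the third. The condition on $L$ makes the fourth term $O(nmL/\log^2(nm))$, so the second term absorbs it as well. Theorems 1, 2 and 3(b) now give the result. □

## A Proof of Lemma 5

We use stages $\alpha=1,1/2,1/4,\dots$, for as long as $\alpha m\ge8$. At the start of a stage, every remaining type has at most $\alpha m$ uncovered selected pairs. A remaining type is *heavy* if it has more than $\alpha m/2$ of them. We build batches as long as at least $n^{3/4}$ types are heavy, and then abandon the heavy types.

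Each batch of the stage will cover
$$s=\left\lfloor\min\left\{\frac{\alpha m}{8},\ \frac{\log n}{8\log(4/\alpha)}\right\}\right\rfloor$$
new pairs. The hypotheses on $n$ and $m$ ensure that $s\ge1$.

**Choosing the goods.** Start with the heavy types and choose $2s$ goods one at a time. After choosing $j$, retain only the types $y$ for which $(y,j)$ is selected and uncovered. Every retained type has at least $\alpha m/2-2s\ge\alpha m/4$ such pairs among the unchosen goods. By averaging, we can retain an $\alpha/4$ fraction of the types each time.

We obtain a set $S$ of $2s$ goods and a set $Y$ of at least $n^{3/4}(\alpha/4)^{2s}\ge\sqrt n$ types. All pairs in $Y\times S$ are selected and uncovered.

**Choosing the types.** We pick distinct $y^1,\dots,y^s\in Y$ in order. For $X\subseteq S$ of size $2c$, let $f_c(X)$ be the maximum value of a partition of $X$ that gives two goods to each of $y^1,\dots,y^c$. Put $f_0(\emptyset)=0$. Choose $y^c$ so that
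$$\big|y^c_j+f_{c-1}(X\setminus\{j,k\})-y^c_{j'}-f_{c-1}(X\setminus\{j',k\})\big|>\Gamma\varepsilon/2\tag{4}$$
for all $X\subseteq S$ of size $2c$ and all distinct $j,j',k\in X$.

By (3), each condition excludes at most one type in $Y$. Since $s\le(\log n)/16$, there are at most $2^{2s}(2s)^3\le n^{1/8}\log^3n<\sqrt n-s$ conditions. So a choice exists, and it can be found in polynomial time.

**Choosing the levels.** Take a partition attaining $f_s(S)$, and consider any rotation. Let $y^c$ be the type of largest index in the rotation. Suppose it holds $\{j,k\}$, gives away $j$, and receives $j'$. The set $X$ of goods held by $y^1,\dots,y^c$ is unchanged.

By optimality, these types contribute $y^c_k+y^c_j+f_{c-1}(X\setminus\{j,k\})$ before the rotation. Afterwards they contribute at most $y^c_k+y^c_{j'}+f_{c-1}(X\setminus\{j',k\})$. Again by optimality, the second expression does not exceed the first. By (4), it is smaller by more than $\Gamma\varepsilon/2=2m\Lambda\varepsilon$.

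Rotations have length at most $m$, so Lemma 3 applies with $\mu=2\Lambda\varepsilon$. It yields a batch of width 1 that covers $s$ new pairs.

**Counting.** A stage builds at most
$$\frac{n\alpha m}{s}=O\left(n+\frac{nm\,\alpha\log(4/\alpha)}{\log n}\right)$$
batches. There are at most $\log m$ stages, and $\sum_\alpha\alpha\log(4/\alpha)=O(1)$. So the total number of batches is $O(n\log m+nm/\log n)$.

The abandoned types account for at most $n^{3/4}m\log m\le n$ pairs, since $n>m^{\log m}$ and $m\ge m_0$. Every other type ends with fewer than 8 uncovered selected pairs. □
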